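# LIPSCHITZ GRADIENTS OF PROBABILITY FUNCTIONS: COUNTEREXAMPLES AND A SHORT PROOF UNDER A TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of van Ackooij, Chiu, de Oliveira and Pérez-Aros asserts that the probability of satisfying a smooth inequality system, convex in the random vector, has a locally Lipschitz gradient under Slater, growth and rank-2 conditions. We show that this theorem is false as stated, even for two real-analytic inequalities and a Gaussian vector. We then give a short, self-contained proof of its conclusion under one added hypothesis, which concerns only distant points where two constraints are active. No addition is needed for a single inequality, for bounded feasible sets, or for right-hand side uncertainty with pairwise independent rows. In general, the original hypotheses still yield local semiconcavity and differentiability at the reference point.

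## 1. Introduction

Consider a mapping $G\colon\mathbb R^n\times\mathbb R^m\to\mathbb R^p$, a random vector $\xi\in\mathbb R^m$ with density $f$, and the *probability function*

$$\varphi(x):=\mathbb P\big(G(x,\xi)\le 0\big).\tag{1}$$

Such functions occur in probability maximization and in chance-constrained programming, where the analysis of first-order methods often needs $\nabla\varphi$ to be locally Lipschitz.

The first-order theory is well developed. Uryas'ev [2] expressed $\nabla\varphi$ through surface and volume integrals. When $G$ is convex in its second argument, the spherical-radial decomposition gives formulae for one inequality [4], for systems under a rank-2 constraint qualification [5], and for general densities [6].

Two results on the continuity modulus of $\nabla\varphi$ are closest to this note. Kitagawa, Mérigot and Thibert [1, Theorem 3.1] treat constraints $g_i(z)\le x_i$ on a compact convex domain, with quasi-convex $C^{1,1}$ functions $g_i$ and a $C^{0,\alpha}$ density. They obtain $C^{1,\alpha}$ regularity under nondegeneracy and uniform pairwise transversality. Their proof bounds the Hausdorff measure of the corners of a convex body and applies the co-area formula several times. Van Ackooij, Chiu, de Oliveira and Pérez-Aros [3, Theorem 3.1] claim $C^{1,1}$ regularity with general dependence on $x$ and without compactness.

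**The latter theorem cannot be proved at its stated strength, because it is false.** Examples 1 and 2 below refute it, and Example 2 also refutes its Gaussian version [3, Corollary 3.3]. We prove the theorem after adding a tail condition, keeping all other hypotheses unchanged. This recovers in full the case $p=1$ and [3, Corollaries 3.2 and 3.4]. Corollary 3.4 is the regularity result used for the algorithm of [3].

The idea of the proof is as follows. Along each ray we average the gradients associated with the individual constraints, using exponential weights. Differentiating the weights in $x$ produces one large term. Differentiating them along the unit sphere produces a term of the same form, whose integral is bounded by convexity and the divergence theorem. The constraint qualification compares the two terms. The argument needs no Hausdorff measure estimate or co-area formula. It also dispenses with the subdifferential calculus, epi-convergence, gradient consistency theorems and analysis of infinite directions used in [3].

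Several ingredients are borrowed. The radial representation and its gradient come from [4, 6]. Lemma 4.1 is a condensed form of the computation in [3, Proposition 4.6]. The weights are those of the log-sum-exponential smoothing used in [3], applied here to gauges. The principle that convexity limits the total size of the corners appears in [1, Proposition 3.3]. No result of these papers is assumed in our proofs.

Section 2 recalls the hypotheses of [3]. Section 3 states the corrected theorem, the counterexamples and the corollaries. Section 4 proves the theorem.

**Notation and Terminology.** We write $K(x):=\{z:G(x,z)\le0\}$. The unit sphere of $\mathbb R^m$ is $S$. Its surface measure $dv$ (counting measure if $m=1$) has total mass $\sigma$. The gradient, divergence and Laplacian on $S$ are $\nabla_S$, $\operatorname{div}_S$ and $\Delta_S$; they are zero if $m=1$. A function is $C^{1,1}$ *around* $\bar x$ if it is differentiable with Lipschitz gradient on a neighbourhood of $\bar x$. A function $g$ is $\ell$-*semiconcave* if $g-\frac\ell2\|\cdot\|^2$ is concave.

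## 2. Background: growth and rank conditions

The first definition combines [3, Definitions 1 and 2].

**Definition 1** ($(1,1)$-smooth growth condition). *This condition holds around $\bar x$ if there are a neighbourhood $U$ of $\bar x$, a constant $C$, and nondecreasing functions $\eta,\tilde\eta\colon\mathbb R_+\to\mathbb R_+$, with $\tilde\eta$ upper semicontinuous, such that for all $i$ and all $x,x'\in U$,*

$$\|\nabla_xG_i(x,z)\|\le\eta(\|z\|)\quad\text{when }\|z\|\ge C,\tag{2}$$

$$\|\nabla G_i(x,z)-\nabla G_i(x',z')\|\le\tilde\eta\big(\max\{\|z\|,\|z'\|\}\big)\,\|(x,z)-(x',z')\|\quad\text{for all }z,z',\tag{3}$$

*and such that, as $\|z\|\to\infty$, for $k\in\{0,1,2\}$ and $l\in\{0,1\}$,*

$$\|\nabla f(z)\|\,\|z\|^{m+1}\eta(\|z\|)^2\to0,\qquad f(z)\,\|z\|^{m+k}\eta(\|z\|)^k\,\tilde\eta(\|z\|)^l\to0.\tag{4}$$

**Remark 1** (Exponential growth). For a Gaussian density, (4) holds with $\eta(t)=\tilde\eta(t)=c_1e^{c_2t}$. With this choice we speak of *exponential* growth.

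**Definition 2** (Corners and the rank-2 constraint qualification [5]). *For $i\ne j$, call $(x,z)$ an $(i,j)$-corner if $z\in K(x)$ and $G_i(x,z)=G_j(x,z)=0$. Condition (R2CQ) holds at $x$ if, for all $i\neq j$, the vectors $\nabla_zG_i(x,z)$ and $\nabla_zG_j(x,z)$ are linearly independent at every $(i,j)$-corner $(x,z)$.*

## 3. The $C^{1,1}$ regularity of probability functions and its limits

**Assumption 1.** *Each $G_i$ is differentiable with locally Lipschitz gradient, each $G_i(x,\cdot)$ is convex, and $f$ is continuously differentiable.*

In [3] the gradients $\nabla G_i$ are globally Lipschitz. Our counterexamples meet that stronger requirement.

Suppose that $G_i(\bar x,0)<0$ for all $i$. Fix a closed ball $U$ centred at $\bar x$ and numbers $\delta,r_0>0$ such that

$$G_i(x,z)\le-\delta\quad\text{for all } i,\ x\in U,\ \|z\|\le r_0.\tag{5}$$

If $x\in U$ and $G_i(x,z)=0$, convexity gives

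$$\kappa_i:=\langle\nabla_zG_i(x,z),z\rangle\ge-G_i(x,0)\ge\delta.\tag{6}$$

At such points we define the normalized gradients

$$a_i:=\nabla_zG_i(x,z)/\kappa_i,\qquad b_i:=\nabla_xG_i(x,z)/\kappa_i.\tag{7}$$

Since $\langle a_i,z\rangle=1$, (R2CQ) says exactly that $a_i\ne a_j$ at $(i,j)$-corners. The added hypothesis makes this quantitative for large $z$.

**Definition 3** (Tail condition). *The tail condition holds around $\bar x$ if there are $M,R>0$ such that, for all $i\ne j$,*

$$\|z\|^{m-1}f(z)\,\|b_i-b_j\|^2<M\,\|a_i-a_j\|^2\tag{8}$$

*at every $(i,j)$-corner $(x,z)$ with $x$ in a fixed neighbourhood of $\bar x$, $\|z\|\ge R$ and $f(z)>0$.*

**Theorem 3.1** (Main result). *Let Assumption 1 hold, and suppose that:*

*i) $G_i(\bar x,0)<0$ for every $i$;*

*ii) the $(1,1)$-smooth growth condition holds around $\bar x$;*

*iii) (R2CQ) holds at $\bar x$.*

*Then:*

*a) $\varphi$ is differentiable at $\bar x$ and semiconcave on a ball around $\bar x$;*

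*b) if the tail condition also holds around $\bar x$, then $\varphi$ is $C^{1,1}$ around $\bar x$.*

The proof is in Section 4. Differentiability at $\bar x$ is known in substance (see [5] and [3, Lemma 4.17]) and is included to record what survives.

The claim of [3, Theorem 3.1] is that Assumption 1 and i)–iii) alone give the conclusion of b). We do not assert that the tail condition is necessary, but the next examples show that it cannot simply be dropped. In both, $\Phi$ is the standard normal distribution function, the gradients $\nabla G_i$ are globally $1$-Lipschitz, and ii) holds with $\eta(t)=\tilde\eta(t)=e^t$.

**Example 1** (Differentiability can fail near $\bar x$). Let $n=p=2$, $m=1$, $\xi\sim\mathcal N(0,1)$, $\bar x=0$ and $G_i(x,z)=x_iz-1$. Since $G_i(\bar x,\cdot)\equiv-1$, hypothesis i) holds and iii) is vacuous. For $x_1,x_2>0$,

$$\varphi(x)=\Phi\big(1/\max\{x_1,x_2\}\big).$$

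At $(t,t)$ with $t>0$, the one-sided partial derivatives in $x_1$ are $0$ and $-\Phi'(1/t)/t^2$. Hence $\varphi$ is differentiable on no neighbourhood of $\bar x$.

Requiring (R2CQ) at every $x$ does not repair the statement.

**Example 2** (The gradient need not be Hölder continuous). Put

$$\psi(t):=\int_t^\infty\exp(-e^s)\,ds.$$

Then $\psi>0$, $\psi'<0$ and $0<\psi''<1$. For $t\ge0$, inserting the factor $e^s\ge1$ in the integral gives $\psi(t)\le\exp(-e^t)$. Let $n=1$, $m=p=2$, $\xi\sim\mathcal N(0,I)$, $\bar x=0$ and

$$G_1(x,z)=z_2-1+x,\qquad G_2(x,z)=z_2-1+\psi(z_1).$$

Both functions are convex in $z$ and negative at $(0,0)$. Their $z$-gradients $(0,1)$ and $(\psi'(z_1),1)$ are linearly independent everywhere, so (R2CQ) holds at every $x$.

Conditioning on $\xi_1$ gives $\varphi(x)=\mathbb E\,\Phi\big(1-\max\{x,\psi(\xi_1)\}\big)$. The law of $\psi(\xi_1)$ has no atoms, so dominated convergence yields

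$$\varphi'(x)=-\Phi'(1-x)\,\mathbb P\big(\psi(\xi_1)<x\big).$$

In particular $\varphi'(0)=0$. Take $x=\psi(t)$ with $t\to\infty$, so that $x\downarrow0$. The probability above equals $1-\Phi(t)\ge\Phi'(t+1)$. For every $\nu\in(0,1]$ we obtain

$$\frac{|\varphi'(x)-\varphi'(0)|}{x^\nu}\ge\Phi'(1)\,\Phi'(t+1)\exp(\nu e^t)\longrightarrow\infty.$$

**Remark 2** (The gap in [3]). Lemma 4.15 of [3] transfers the growth conditions to $g_\lambda=\lambda^{-1}\ln\big(p^{-1}\sum_ie^{\lambda G_i}\big)$ on the ground that $\nabla g_\lambda=\sum_i\pi_i\nabla G_i$ is a convex combination. However, the weights $\pi_i$ depend on $(x,z)$, and for smooth data

$$\nabla^2g_\lambda=\sum_i\pi_i\nabla^2G_i+\lambda\sum_{i<j}\pi_i\pi_j(\nabla G_i-\nabla G_j)(\nabla G_i-\nabla G_j)^\top.$$

At a corner satisfying (R2CQ), the last term has order $\lambda$. Thus (3) does not hold uniformly in $\lambda$, which the proof of [3, Proposition 4.16] requires. The proof of [3, Theorem 3.1] also assumes that (R2CQ) persists near $\bar x$, and this fails in Example 1.

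We turn to cases where the tail condition is automatic or easy to check. The first is [3, Corollary 3.2], proved in Subsection 4.3.

**Corollary 3.2.** *Under Assumption 1, i) and iii), if $K(\bar x)$ is bounded, then $\varphi$ is $C^{1,1}$ around $\bar x$.*

Let $\vartheta_{ij}$ denote the angle between $\nabla_zG_i$ and $\nabla_zG_j$ at an $(i,j)$-corner.

**Corollary 3.3.** *Let Assumption 1 and i)–iii) hold. Then $\varphi$ is $C^{1,1}$ around $\bar x$ in each of the following cases:*

*a) $p=1$;*

*b) for some $c>0$, $\sin\vartheta_{ij}\ge c\|z\|^{-1/2}$ at all corners with $x$ near $\bar x$ and $\|z\|$ large;*

*c) $\xi$ is Gaussian, the growth is exponential, and for some $c>0$, $\sin\vartheta_{ij}\ge e^{-c\|z\|}$ at all such corners.*

*In case c), the origin in i) may be replaced by any $z_0\in\mathbb R^m$.*

*Proof.* In case a) there are no corners. Otherwise, $\langle a_i,z\rangle=1$, (2) and (6) give, at distant corners,

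$$\|a_i-a_j\|\ge\|a_i\|\sin\vartheta_{ij}\ge\frac{\sin\vartheta_{ij}}{\|z\|},\qquad\|b_i-b_j\|\le\frac{2\eta(\|z\|)}{\delta}.$$

The tail condition therefore holds if $\|z\|^{m+1}f(z)\eta(\|z\|)^2/\sin^2\vartheta_{ij}$ is bounded there. This follows from (4) in case b), and from Gaussian decay in case c). Finally, translating $z$ by $z_0$ preserves iii) and the conditions in c), up to a change of constants. □

The last case is [3, Corollary 3.4].

**Corollary 3.4.** *Let $G(x,z)=Qz-h(x)$, where the rows of $Q$ are pairwise linearly independent, $h$ is $C^{1,1}$ around $\bar x$, and $Qz_0<h(\bar x)$ for some $z_0$. Suppose that $f$ is continuously differentiable, and that $\|\nabla f(z)\|\|z\|^{m+1}\to0$ and $f(z)\|z\|^{m+2}\to0$ as $\|z\|\to\infty$. Then $\varphi$ is $C^{1,1}$ around $\bar x$.*

*Proof.* The two limits are invariant under translation, so we may take $z_0=0$. After multiplying $h$ by a smooth cutoff equal to $1$ near $\bar x$, Assumption 1 holds. Hypotheses i)–iii) hold with constant $\eta$ and $\tilde\eta$, and each $\sin\vartheta_{ij}$ is a positive constant. Apply Corollary 3.3. □

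## 4. Technical results and proofs

Throughout this section, Assumption 1 and (5) hold, and $\tilde\eta$ is a nondecreasing upper semicontinuous function satisfying (3) on $U$. One always exists: let $\tilde\eta(t)$ be the largest of the Lipschitz constants of the $\nabla G_i$ on $U\times\{\|z\|\le\lfloor t\rfloor+1\}$. When ii) is assumed, we shrink $U$ and use the function given by Definition 1.

For a function $u\ge0$ on $\mathbb R^m$, set $\varphi_u(x):=\int_{K(x)}u(z)\,dz$ and

$$
\begin{aligned}
L_0(u)&:=\sup\ \|z\|^m\,u(z)\,\|b_i\|,\\
L_1(u)&:=\sup\ \|z\|^m\Big[\big((m+1)u(z)+\|z\|\|\nabla u(z)\|\big)\|b_i\|^2+\frac{u(z)\,\tilde\eta(\|z\|)}{\delta}\big(1+\|z\|\|b_i\|\big)^2\Big].
\end{aligned}
$$

The suprema run over all $i$ and all zeros $(x,z)$ of $G_i$ with $x\in U$, and $\sup\emptyset=0$.

In Subsections 4.1 and 4.2, **$u\ge0$ is continuously differentiable with compact support**. The estimates will not depend on the size of the support.

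### 4.1. The scalar estimate

Choose $R_u>r_0$ with $\operatorname{supp}u\subset\{\|z\|<R_u\}$, and add $\max\{\|z\|-R_u,0\}^2$ to each $G_i$. This preserves Assumption 1 and (5), and changes nothing for $\|z\|\le R_u$. In particular, $\varphi_u$, $L_0(u)$ and $L_1(u)$ are unchanged. We use the modified $G_i$ until the end of Subsection 4.2.

A convex function has an affine minorant, so each set $\{z:G_i(x,z)\le0\}$ is now compact. Let $\gamma_i(x,\cdot)$ be its gauge. It is convex and positively homogeneous, and $0<\gamma_i\le1/r_0$ on $U\times S$.

For $v\ne0$, the point $z=v/\gamma_i(x,v)$ is the unique zero of $G_i(x,\cdot)$ on the ray through $v$. By (6), the implicit function theorem applies to $G_i(x,v/\gamma_i)=0$. It gives

$$\nabla_v\gamma_i=a_i,\qquad\nabla_x\gamma_i=\gamma_i\,b_i,\tag{9}$$

with $a_i,b_i$ evaluated at $(x,z)$. These formulae show that $\nabla\gamma_i$ is locally Lipschitz.

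For $v\in S$, define $e_i(x,v):=\int_0^{1/\gamma_i(x,v)}r^{m-1}u(rv)\,dr$. Polar coordinates and (9) give

$$\varphi_u(x)=\int_S\min_ie_i(x,v)\,dv,\qquad\nabla_xe_i=-\|z\|^mu(z)\,b_i.\tag{10}$$

**Lemma 4.1.** *For all $i$ and $v\in S$, the mapping $\nabla_xe_i(\cdot,v)$ is bounded by $L_0(u)$ and is $L_1(u)$-Lipschitz on $U$.*

*Proof.* The bound is immediate from (10). Drop the index $i$, let $x$ move at unit speed along a segment in $U$, and denote derivatives along it by primes. All factors of $\nabla_xe$ in (10) are Lipschitz along the segment, so it suffices to bound $(\nabla_xe)'$ almost everywhere. This derivative vanishes where $\|z\|\ge R_u$, so assume $\|z\|<R_u$.

Put $\beta=\|b\|$. By (9), $z'=-\langle b,x'\rangle z$. Together with (3) and the upper semicontinuity of $\tilde\eta$, this gives

$$\big|(\|z\|^mu)'\big|\le\|z\|^m\big(mu+\|z\|\|\nabla u\|\big)\beta,\qquad\|(\nabla G)'\|\le\tilde\eta(\|z\|)(1+\|z\|\beta).$$

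Differentiating $b=\nabla_xG/\langle\nabla_zG,z\rangle$, we find

$$b'=\frac{(\nabla_xG)'-\langle(\nabla_zG)',z\rangle\,b}{\kappa}+\langle b,x'\rangle\,b,\qquad\text{so}\qquad\|b'\|\le\frac{\tilde\eta(\|z\|)}{\delta}(1+\|z\|\beta)^2+\beta^2.$$

The product rule in (10) now gives $\|(\nabla_xe)'\|\le L_1(u)$. □

### 4.2. The vector-valued case

For $\lambda>0$, define on $U\times S$

$$\alpha_i:=\frac{e^{\lambda\gamma_i}}{\sum_ke^{\lambda\gamma_k}},\qquad w_{ij}:=\lambda\alpha_i\alpha_j,\qquad D_{ij}:=\|\nabla_S\gamma_i-\nabla_S\gamma_j\|^2.$$

Any directional derivative $\partial$, in $x$ or in $v$, satisfies $\partial\alpha_i=\sum_jw_{ij}(\partial\gamma_i-\partial\gamma_j)$. Hence, for any vectors $y_1,\dots,y_p$,

$$\sum_i(\partial\alpha_i)\,y_i=\sum_{i<j}w_{ij}\,(\partial\gamma_i-\partial\gamma_j)\,(y_i-y_j).\tag{11}$$

The weights $w_{ij}$ can have order $\lambda$. The key step is that convexity gives an integral bound independent of $\lambda$.

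**Lemma 4.2.** *For all $x\in U$ and $\lambda>0$,*

$$\int_S\sum_{i<j}w_{ij}D_{ij}\,dv\le\frac{(m-1)\sigma}{r_0}.$$

*Proof.* Homogeneity and convexity give $\Delta_S\gamma_i+(m-1)\gamma_i=\Delta_v\gamma_i\ge0$ almost everywhere on $S$, where $\Delta_v$ is the Euclidean Laplacian. By (11), almost everywhere,

$$\operatorname{div}_S\Big(\sum_i\alpha_i\nabla_S\gamma_i\Big)=\sum_{i<j}w_{ij}D_{ij}+\sum_i\alpha_i\Delta_S\gamma_i\ge\sum_{i<j}w_{ij}D_{ij}-\frac{m-1}{r_0}.$$

The left side is the divergence of a Lipschitz tangent field on $S$, so its integral is zero. □

**Proposition 4.3.** *a) The function $\varphi_u$ is $\sigma L_0(u)$-Lipschitz and $\sigma L_1(u)$-semiconcave on $U$.*

*b) Suppose that (8), with $u$ in place of $f$, holds at all corners in $U\times\operatorname{supp}u$. Then $\varphi_u$ is differentiable in the interior of $U$, and its gradient is Lipschitz there with constant*

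$$\ell:=\sigma\Big(L_1(u)+\frac{(m-1)M}{r_0}\Big).$$

*Proof.* By Lemma 4.1, each $e_i(\cdot,v)$ is $L_0(u)$-Lipschitz and $L_1(u)$-semiconcave. Both properties pass to the minimum over $i$, and integration in (10) proves a).

For b), put $\gamma:=\max_i\gamma_i$ and

$$P_{ij}:=\|\nabla_x\gamma_i-\nabla_x\gamma_j\|\,\|\nabla_xe_i-\nabla_xe_j\|.$$

The functions $P_{ij}$ and $D_{ij}$ are continuous on the compact set $U\times S$ and do not depend on $\lambda$.

*Claim 1. There are numbers $\varepsilon_\lambda$, tending to $0$ as $\lambda\to\infty$, such that on $U\times S$*

$$\sum_{i<j}w_{ij}P_{ij}\le M\sum_{i<j}w_{ij}D_{ij}+\varepsilon_\lambda.$$

Fix $i<j$ and a point $(x,v)$ of $T:=\{\gamma_i=\gamma_j=\gamma\}$. With $z=v/\gamma$, the pair $(x,z)$ is an $(i,j)$-corner, and $a_i-a_j$ is orthogonal to $v$. By (9) and (10),

$$P_{ij}=\|z\|^{m-1}u(z)\|b_i-b_j\|^2,\qquad D_{ij}=\|a_i-a_j\|^2.$$

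If $z\in\operatorname{supp}u$, then $P_{ij}<MD_{ij}$ at $(x,v)$ by hypothesis. Otherwise $P_{ij}$ vanishes near $(x,v)$. Thus $P_{ij}\le MD_{ij}$ on a relatively open set containing $T$.

On the compact complement of that set, $2\gamma-\gamma_i-\gamma_j\ge c$ for some $c>0$. Since $\alpha_k\le e^{-\lambda(\gamma-\gamma_k)}$, we have $w_{ij}P_{ij}\le\lambda e^{-c\lambda}\max P_{ij}$ there. Summing over the pairs proves the claim.

*Claim 2. As $\lambda\to\infty$, the mappings $V_\lambda(x):=\int_S\sum_i\alpha_i\nabla_xe_i\,dv$ converge pointwise on $U$ to an $\ell$-Lipschitz mapping $V$.*

Fix $v$ and move at unit speed from $x$ to $y$ in $U$. By Lemma 4.1, (11) and Claim 1, almost everywhere on the segment,

$$\Big\|\Big(\sum_i\alpha_i\nabla_xe_i\Big)'\Big\|\le L_1(u)+\sum_{i<j}w_{ij}P_{ij}\le L_1(u)+M\sum_{i<j}w_{ij}D_{ij}+\varepsilon_\lambda.$$

Integrate over the segment and over $S$. Fubini's theorem and Lemma 4.2 give

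$$\|V_\lambda(y)-V_\lambda(x)\|\le(\ell+\sigma\varepsilon_\lambda)\|y-x\|.$$

The weights $\alpha_i$ converge pointwise to weights $\bar\alpha_i$ that are equally distributed over the indices with $\gamma_i=\gamma$. Dominated convergence proves the claim, with $V=\int_S\sum_i\bar\alpha_i\nabla_xe_i\,dv$.

*Claim 3. $\nabla\varphi_u=V$ in the interior of $U$.*

Since $u\ge0$, an index that maximizes $\gamma_i(x,v)$ minimizes $e_i(x,v)$. Therefore (10) and Lemma 4.1 give

$$\varphi_u(y)-\varphi_u(x)\le\int_S\sum_i\bar\alpha_i(x,v)\big(e_i(y,v)-e_i(x,v)\big)\,dv\le\langle V(x),y-x\rangle+\frac{\ell}{2}\|y-x\|^2.$$

Exchanging $x$ and $y$ gives the lower bound $\langle V(y),y-x\rangle-\frac\ell2\|y-x\|^2$. As $V$ is continuous, the two bounds prove the claim. □

### 4.3. Proofs of the main results

We return to the original $G_i$. For bounded $z$, inequality (8) already follows from (R2CQ).

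**Lemma 4.4.** *Suppose that (R2CQ) holds at $\bar x$. For every $R>0$ there are $M>0$ and a closed ball $U'\subset U$ centred at $\bar x$ such that (8) holds at all corners with $x\in U'$ and $\|z\|\le R$.*

*Proof.* The $(i,j)$-corners with $x\in U$ and $\|z\|\le R$ form a compact set, on which $a_i,a_j,b_i,b_j$ are continuous. So the left side of (8) is bounded there. The function $\|a_i-a_j\|$ is positive at the corners with $x=\bar x$. By compactness, it is bounded away from zero at those with $x$ close to $\bar x$. □

*Proof of Theorem 3.1.* By (2) and (6), $\|b_i\|\le\eta(\|z\|)/\delta$ for $\|z\|\ge C$. Moreover, $b_i$ is bounded when $z$ is bounded. Hence (4) shows that $L_0(f)$ and $L_1(f)$ are finite, and that $f(z)\to0$ at infinity.

For $\tau>0$, let $f_\tau:=(f-\tau)^2/f$ where $f>\tau$, and $f_\tau:=0$ elsewhere. This function is continuously differentiable, and its support lies in the compact set $\{f\ge\tau\}$. It increases to $f$ as $\tau\downarrow0$, and

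$$\|\nabla f_\tau\|\le\|\nabla f\|,\qquad0\le f-f_\tau\le\min\{f,2\tau\}.$$

Thus $L_k(f_\tau)\le L_k(f)$ for $k=0,1$, and $\varphi_{f_\tau}\to\varphi$ pointwise.

*Part b).* By the tail condition and Lemma 4.4, we may shrink $U$ and enlarge $M$ so that (8) holds at all corners with $x\in U$ and $f(z)>0$. Proposition 4.3 then applies to every $f_\tau$, with the same $U$ and $M$. The gradients $\nabla\varphi_{f_\tau}$ are bounded by $\sigma L_0(f)$ and have the common Lipschitz constant

$$\sigma\big(L_1(f)+(m-1)M/r_0\big).$$

By the Arzelà–Ascoli theorem, they converge uniformly along a sequence $\tau\downarrow0$. So $\varphi$ is differentiable in the interior of $U$, and $\nabla\varphi$ has the same Lipschitz constant.

*Part a).* By Proposition 4.3 a), $\varphi$ is a pointwise limit of $\sigma L_1(f)$-semiconcave functions on $U$, so it is semiconcave.

For each fixed $\tau$, Lemma 4.4 lets us apply Proposition 4.3 b) to $f_\tau$ on a smaller ball. Hence $q_\tau:=\nabla\varphi_{f_\tau}(\bar x)$ exists. For $0<\tau'<\tau$, apply Proposition 4.3 a) to $u=f_{\tau'}-f_\tau$. It shows that $\varphi_{f_{\tau'}}-\varphi_{f_\tau}$ is Lipschitz on $U$ with constant

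$$\omega_\tau:=\sigma L_0(\min\{f,2\tau\}).$$

We have $\omega_\tau\to0$ as $\tau\downarrow0$, because $\|z\|^mf(z)\eta(\|z\|)\to0$ at infinity and $\|z\|^m\|b_i\|$ is bounded for bounded $z$. Consequently $q_\tau$ converges to some $q$ with $\|q-q_\tau\|\le\omega_\tau$, and $\varphi-\varphi_{f_\tau}$ is $\omega_\tau$-Lipschitz. It follows that

$$\limsup_{y\to\bar x}\frac{|\varphi(y)-\varphi(\bar x)-\langle q,y-\bar x\rangle|}{\|y-\bar x\|}\le2\omega_\tau.$$

Letting $\tau\downarrow0$ completes the proof. □

*Proof of Corollary 3.2.* Choose $R$ with $K(\bar x)\subset\{\|z\|<R\}$. By continuity and compactness, $K(x)$ misses the sphere $\{\|z\|=R\}$ for $x$ near $\bar x$. Being convex and containing $0$, it lies inside that sphere. Let $u$ be the product of $f$ and a smooth, nonnegative, compactly supported function equal to $1$ on $\{\|z\|\le R\}$. Then $\varphi=\varphi_u$ near $\bar x$, and Lemma 4.4 supplies the hypothesis of Proposition 4.3 b) on a small ball. □
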